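\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\rd}{\,\mathrm{d}}

\title{Masking and Swamping in Skewed Pivot-Blend Regression: An Exact Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The skewed pivot-blend model describes regression errors whose scale changes at an unknown pivotal point. Its parameters are estimated jointly, on the grounds that a joint fit neither hides real skewness (masking) nor invents it (swamping). We determine when this is true. For a normal base density, $p=o(n)$ predictors, a delocalized design and a scale ratio of at most $K$, the likelihood has two competing peaks. One is at the true pivot. The other is created by the predictors, lies near $\pm\sqrt{\lambda_Kn/p}$, and has height $C_Kn(p/n)^{3/2}\exp\{-\lambda_Kn/(2p)\}$, with explicit constants. Swamping therefore begins at $p=\lambda_Kn/(2\log n)$, and a small relative scale difference $\delta$ is masked when $n$ falls below $(4/\lambda_K)\,p\log(1/|\delta|)$. A stepwise fit to least squares residuals has no such threshold, and neither does a joint fit whose pivot is at most $\sqrt{n/p}$ in magnitude. For every other smooth, strongly log-concave base density, swamping already occurs when $p$ exceeds the order of $\sqrt n$.
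\end{abstract}

\textbf{Keywords}: skewed data; two-piece densities; pivotal point; high-dimensional regression; likelihood ratio; phase transition.

\section{Introduction}

Regression errors in economics, medicine and environmental science are often asymmetric, and the asymmetry can be a finding in its own right. Likelihoods that describe it include the skew-normal \citep{azz85} and the two-piece families, which use different scales on the two sides of the mode \citep{fs98,mh00}.

\citet{she24} allowed the scale to change at an arbitrary, unknown ``\textbf{pivotal point}''. Their method, SPEUS, maximizes one likelihood over the regression coefficients, the two scales and the pivot. They motivate it by two dangers of fitting a regression first and examining its residuals afterwards: real skewness may be lost (\textit{masking}), or false skewness may appear (\textit{swamping}). They also give the fitted pivot a substantive meaning, relating it in one application to a fishing regulation.

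Such an interpretation requires that the fitted pivot be a feature of the errors. Existing theory does not say when it is. Classical likelihood asymptotics keep the number of predictors fixed. The main nonasymptotic bounds of \citet{she24} allow any dimension, but for the pivot and the scales they are of the same order as the parameters themselves.

This paper shows that the predictors can produce a pivot of their own. A small change in many coefficients pulls the largest residuals inward, and the likelihood then rewards a short tail placed at exactly that spot. We compute the size of this reward and find when it exceeds the evidence for the true pivot. Our main results are the following.
\begin{enumerate}
\item For the normal base density, we find the maximized log-likelihood ratio and the location of its global maximizer, with exact constants, throughout $p=o(n)$ (Theorem \ref{th:main}). This gives sharp thresholds for masking and swamping. The design is deterministic, and the likelihood is not concave.
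\item We show that the failure belongs to the joint fit and not to the data. The stepwise fit recovers the pivot for all $p=o(n)$, at a signal size within a logarithmic factor of the best possible. A constraint free of tuning constants gives the joint fit the same guarantee (Theorem \ref{th:repair}).
\item We show that the normal density is the most favorable case. For every other base density in a smooth, strongly log-concave class, the likelihood ratio grows at least like $p^2/n$ when there is no skewness (Theorem \ref{th:other}).
\end{enumerate}

\paragraph{Notations and symbols.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $1$ for the vector of ones, and $x_\pm=\max(\pm x,0)$. Scalar functions act on vectors entry by entry. For an index set $\JJ$, $x_\JJ$ and $H_{\JJ\JJ}$ are the corresponding subvector and principal submatrix. The base density is $\phi$, with distribution function $\Phi=1-\bPhi$, and $Z\sim N(0,1)$. The inner product and norm of $L^2(\phi)$ carry the subscript $\phi$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

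\section{Joint and Stepwise Pivot-Blend Estimation}

\subsection{The Profile Likelihood}

The pivot-blend density of \citet{she24}, with scales $\sigma,\nu$ and pivot $m$, is
\[
f(r;\sigma,\nu,m)=\frac{\phi\big(\frac{r-m}{\sigma}+m\big)1_{r\le m}+\phi\big(\frac{r-m}{\nu}+m\big)1_{r>m}}{\sigma\Phi(m)+\nu\bPhi(m)}.
\]
Except in Theorem \ref{th:other}, $\phi$ is standard normal. We observe $y=X\beta^*+\epsilon$, where the $\epsilon_i$ are independent with density $f(\cdot\,;\sigma^*,\nu^*,m^*)$. The column space $V$ of $X$ has dimension $p$ and contains $1$, and $H$ is the orthogonal projection onto $V$. Put
\[
\gamma=p/n,\qquad a=\sigma/\nu-1,\qquad \delta=\sigma^*/\nu^*-1.
\]
The true pivot $m^*$ is fixed, while $p$ and $\delta$ may vary with $n$.

With $r=y-X\beta$, the profile log-likelihood ratio against equal scales is
\begin{align}\label{profile}
\ell(a,m)=\sup_{\beta,\sigma}\sum_{i=1}^n\log f\Big(r_i;\sigma,\frac{\sigma}{1+a},m\Big)-\sup_{\beta,\sigma}\sum_{i=1}^n\log f(r_i;\sigma,\sigma,0).
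\end{align}
Fix $K>1$. Throughout, $a$ ranges over $1/K\le 1+a\le K$, and
\[
\Lambda_n=\sup_{a,\ m\in\RR}\ell(a,m).
\]
A \textbf{joint estimate} is any measurable pair with $\ell(\hat a,\hat m)\ge\Lambda_n-O_P(\log^2n)$. This includes every maximum likelihood estimate. The \textbf{stepwise} criterion $\tilde\ell$ is \eqref{profile} with $r=(I-H)y-\beta_01$. It fits the same density, with a free intercept $\beta_0$, to the least squares residuals.

\begin{remark}[\bf The Bound on the Scale Ratio]
Some constraint is necessary. Take $\sigma=\phi(m)$ and $\nu=m$, and choose the intercept so that the smallest residual is $m-\sigma m$. As $m\to\infty$, its density diverges, while a residual that is larger by $u>0$ has density tending to $e^{-u}/2$. The unconstrained likelihood is thus unbounded. The phenomenon studied here is different: it occurs for every $K>1$.
\end{remark}

\subsection{Delocalized Designs}

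We require nearly equal leverages, and little interaction within small groups of observations.

\medskip\noindent
$\mathrm{ASSUMPTION}$ $\mathcal D$: There are constants $c_0,C_0>0$ such that
\[
\max_i|H_{ii}-\gamma|\le C_0\sqrt{\frac{\log n}{n}},\qquad
\|H_{\JJ\JJ}-\gamma I\|\le C_0\Big(\frac{|\JJ|}{n}\Big)^{c_0}\ \text{ for all }\JJ.
\]

The second part is a restricted isometry property in the sense of \citet{ct05}, imposed on sets of observations. An intercept together with i.i.d.\ Gaussian predictors of any nonsingular covariance satisfies Assumption $\mathcal D$ with probability tending to one (Lemma \ref{lem:design}).

\subsection{Other Related Works}

Many nuisance parameters can bias a likelihood \citep{ns48}. The closest results for regression are those of \citet{por86} and \citet{mam96}, who studied a distortion of order $p/n$ in the distribution of residuals. Theorem \ref{th:other} rests on an expansion of their kind. The effect in Theorem \ref{th:main} is smaller than every power of $p/n$, so no such expansion detects it.

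When $p/n$ has a positive limit, precise asymptotics are available for a given loss \citep{elk13,tah18}, and the logistic likelihood has a sharp existence threshold \citep{cs20}. We borrow the use of Moreau envelopes from this literature. \citet{bkn18} and \citet{mz22} showed that projections of Gaussian data can look non-Gaussian in that regime, and the latter paper also treats distributions with a truncated tail. These theories use random designs and describe effects of order $n$. Here the loss is selected by the data, and the decisive effect can be an arbitrarily small power of $n$.

Divergent skewness estimates are familiar in small samples \citep{aa13}, and the pivot is a parameter that disappears under the null hypothesis \citep{dav77}. Both difficulties are present without any predictors, whereas the one studied here is caused by them.

\section{Analysis of Masking and Swamping}

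\subsection{Preliminaries: Reparametrization and Peak Heights}

Let $q=\bPhi(m)$, $j_m(x)=x(x-m)_+$, and
\[
\psi(x)=\tfrac12\{x+a(x-m)_+\}^2-\tfrac12x^2=aj_m(x)+\tfrac12a^2(x-m)_+^2,\qquad
N=-\log\Big(1-\frac{aq}{1+a}\Big).
\]
In terms of $x=(r-m)/\sigma+m$, the density is $\sigma^{-1}\phi(x)e^{N-\psi(x)}$. Let
\[
\hat z=\sqrt n\,(I-H)y/\|(I-H)y\|.
\]
As $\beta$ and $\sigma$ vary, the vector $x$ ranges over $\hat z+w$, where $w=s\hat z+v$, $s>-1$ and $v\in V$. Hence $\ell(a,m)=\sup_{s,v}\Psi(s,v)$ with
\begin{align}\label{Psi}
\Psi(s,v)=nN-nR(s)-\tfrac12\|v\|^2-\sum_i\psi(\hat z_i+w_i),\qquad R(s)=s+\tfrac12s^2-\log(1+s).
\end{align}
Note that $nR(s)+\frac12\|v\|^2\ge\frac12\|w\|^2$. Restricting $v$ to multiples of $1$ gives $\tilde\ell$.

Let $k_m$ be the residual of $j_m$ after projection onto $1,x,x^2$ in $L^2(\phi)$. The efficient information for $a$ at $a=0$ is $\mathcal I(m)=\|k_m\|_\phi^2>0$. The height of the \textit{true peak} is
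\[
S_n=\tfrac12\,n\delta^2\,\mathcal I(m^*).
\]

For the other peak, define for $a,\lambda>0$
\begin{align}\label{gdef}
g(a,\lambda)=\frac{a}{1+a}-\frac{1-e^{-a\lambda}}{\lambda}=\int_0^a\{(1+u)^{-2}-e^{-\lambda u}\}\rd u.
\end{align}
This function increases strictly in $\lambda$, and $g(a,1)<0<g(a,2)$. So there is a unique $\lambda_K\in(1,2)$ with $g(K-1,\lambda_K)=0$. Put $d_K=\partial_\lambda g(K-1,\lambda_K)>0$ and
\[
t_K=\frac{(K-1)^2(\lambda_K+2)\,e^{-(K-1)\lambda_K}}{2\lambda_Kd_K}-3,\qquad
C_K=d_K\,e^{-t_K/2}\sqrt{\frac{2}{\pi\lambda_K}}.
\]
For example, $(\lambda_K,t_K,C_K)$ is about $(1.594,-1.770,0.285)$ for $K=2$ and $(1.241,-2.766,1.776)$ for $K=5$. The height of the \textit{spurious peak} is
\[
B_n=C_K\,n\,\gamma^{3/2}\exp\Big(-\frac{\lambda_K}{2\gamma}\Big).
\]

\subsection{Exact Thresholds}

\begin{theorem}\label{th:main}
Suppose that Assumption $\mathcal D$ holds, $\gamma\to0$ and $\delta\to0$, where $\delta=0$ is allowed. Let $M_n=\max(S_n,B_n)$. If $M_n=O(\log^2n)$, then $\Lambda_n=O_P(\log^2n)$. If $M_n/\log^2n\to\infty$, then
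\[
\Lambda_n=\{1+o_P(1)\}\max(S_n,B_n),
\]
and every joint estimate has the following limits in probability.

(i) (Recovery.) If $\limsup B_n/S_n<1$, then $\hat m\to m^*$ and $\hat a/\delta\to1$.

(ii) (Masking and swamping.) If $\limsup S_n/B_n<1$, then
\[
\hat m^2-\lambda_K\frac np\to t_K,\qquad (1+\hat a)^{\operatorname{sign}(\hat m)}\to K.
\]
\end{theorem}

In case (ii), the fit reports the largest permitted scale ratio, with the smaller scale on the outer side of the pivot. The magnitude of that pivot is determined by $n/p$ and $K$, whatever the true pivot is. Substituting the definitions of $S_n$ and $B_n$ gives simple thresholds.

\begin{corollary}\label{cor}
Suppose that Assumption $\mathcal D$ holds, $\gamma\to0$ and $\delta\to0$.

(i) Let the errors be exactly normal and $p\log n/n\to c\in[0,\infty)$. If $c<\lambda_K/2$, then $\Lambda_n=O_P(\log^2n)$. If $c>\lambda_K/2$, then $\Lambda_n=n^{1-\lambda_K/(2c)+o_P(1)}$.

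(ii) Let $n\delta^2/\log^2n\to\infty$. Then, in probability,
\[
\hat m\to m^*\ \text{ if }\ \liminf\frac{n}{p\log(1/|\delta|)}>\frac4{\lambda_K},\qquad
|\hat m|\to\infty\ \text{ if }\ \limsup\frac{n}{p\log(1/|\delta|)}<\frac4{\lambda_K}.
\]
\end{corollary}

Because $\lambda_K<2$, having $p\ge n/\log n$ produces swamping for every $K>1$.

\begin{remark}[\bf Origin of the Spurious Peak]
The function $g$ has an informal explanation. About $nq$ residuals exceed a large $m$, and their excesses, multiplied by $m$, are nearly standard exponential. Shortening the tail gains $nq\,a/(1+a)$ through the normalizing constant. If the residuals stay where they are, it costs $nq\,a$, which is more. But the coefficients can move one residual by $\Delta$ at a cost of $\Delta^2/(2\gamma)$. The best such moves reduce the total cost to $nq(1-e^{-a\lambda})/\lambda$, where $\lambda=\gamma m^2$. The net gain $nq\,g(a,\lambda)$ first becomes positive at $a=K-1$ and $\lambda=\lambda_K$. Since $q$ decreases rapidly in $m$, the maximum lies just beyond that point.
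\end{remark}

\begin{remark}[\bf Penalties and Two-Part Models]
A ridge penalty $\tau m^2/2$ with fixed $\tau$ changes nothing. The proof shows that only pivots with $m^2=O_P(\log n)$ matter, so the penalized maximizer is a joint estimate as defined above. The unpenalized two-part likelihood for semicontinuous outcomes separates into its binary and continuous parts. The results apply to the latter, with $n$ and $X$ referring to the positive responses.
\end{remark}

\subsection{Two Repairs}

\begin{theorem}\label{th:repair}
Suppose that Assumption $\mathcal D$ holds, $\gamma\to0$ and $\delta\to0$. Let $\Lambda_n'$ be the supremum, and $(\hat a,\hat m)$ a maximizer up to $O_P(\log^2n)$, of either

(a) the stepwise criterion $\tilde\ell(a,m)$ over all $m\in\RR$, or

(b) the joint criterion $\ell(a,m)$ over $m^2\le n/p$.

\noindent If $S_n=O(\log^2n)$, then $\Lambda_n'=O_P(\log^2n)$. If $S_n/\log^2n\to\infty$, then in probability
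\[
\Lambda_n'/S_n\to1,\qquad \hat m\to m^*,\qquad \hat a/\delta\to1.
\]
\end{theorem}

For instance, let $p=\lceil n/\sqrt{\log n}\rceil$ and $\delta=n^{-b}$ with any $0<b<1/2$. The stepwise pivot is consistent and the joint pivot diverges. This reverses the comparison that motivated joint estimation.

The signal condition is nearly necessary. If $n\delta^2\to0$, the Kullback--Leibler divergence from a normal model tends to zero, and no method can locate $m^*$. Also, the constraint in (b) cannot be relaxed to $m^2\le cn/p$ with one $c>1$ for all $K$, because $\lambda_K\le K/(K-1)$.

\subsection{Beyond the Normal Base}

\begin{theorem}\label{th:other}
Let $\phi=e^{-\rho}$, where $\rho\in C^4(\RR)$, $\rho''$ lies between two positive constants, and $\rho'''$ is bounded. Suppose that $\phi$ is not a normal density, $\delta=0$, Assumption $\mathcal D$ holds, $p/n\to0$ and $p^2/n\to\infty$. Then there are $c,m_0>0$ such that, with probability tending to one,
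\[
\Lambda_n\ \ge\sup_{a,\ |m|\le m_0}\ell(a,m)\ \ge\ c\,p^2/n.
\]
\end{theorem}

Together with Theorem \ref{th:main}, this characterizes the normal law. Within this class, it is the only base for which $\Lambda_n=n^{o_P(1)}$ when $\delta=0$ and $p\asymp n^b$ with $1/2<b<1$.

\section{Summary}

Joint estimation lets the regression coefficients reshape the residuals in favor of the density being fitted. With a normal base and a free pivot, this creates a second peak of the likelihood, and its exact height decides whether the reported pivot is real. Fitting in two steps, or requiring $|m|\le\sqrt{n/p}$, removes that peak.

The results are asymptotic. They do not resolve peaks of height $O(\log^2n)$ or the tie $S_n\sim B_n$, and they do not cover sparsity penalties. Theorem \ref{th:other} is a lower bound only, and it excludes the Laplace and Huber bases.

\appendix
\numberwithin{equation}{section}
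\numberwithin{lemma}{section}

\section{Technical Details}

In Sections \ref{app:basics}--\ref{app:main}, $\phi$ is standard normal, Assumption $\mathcal D$ holds, $\gamma\to0$, $\delta\to0$, and $n$ is large. Put $\bar\delta=|\delta|+n^{-1/2}$ and $A(u)=\EE(Z-u)_+^2$. Gaussian integration by parts gives
\begin{align}\label{moments}
\EE j_m(Z)=q,\qquad \EE j_m(Z)^2=A(m)+2q,\qquad \EE\psi(Z)=aq+\tfrac12a^2A(m).
\end{align}
We also use the standard bounds, valid for $m>0$ and $u\ge0$,
\begin{align}\label{mills}
\bPhi(m+u)\le qe^{-mu-u^2/2},\qquad \bPhi(m-u)\le qe^{(m+1/m)u}.
\end{align}

\subsection{Basics}\label{app:basics}

We need the following case of the Brascamp--Lieb inequality, in the form of \citet[Theorem 1]{cdp15}. If $z$ is a centered Gaussian vector whose covariance is at most twice its diagonal part in the semidefinite order, then for nonnegative measurable $f_i$,
\begin{align}\label{BL}
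\EE\prod_if_i(z_i)\le\prod_i\{\EE f_i(z_i)^2\}^{1/2}.
\end{align}

\begin{lemma}\label{lem:res}
There is a vector $\zeta\sim N(0,I_n)$ such that $z=(I-H)\zeta/\sqrt{1-\gamma}$ and $e=\hat z-z$ have the following properties.

(a) With probability tending to one, for all $u\in\RR$,
\begin{align}\label{count}
\big|\#\{i:z_i>u\}-n\bPhi(u)\big|\le C\big\{\sqrt{n\bPhi(|u|)\log n}+\log n\big\},
\end{align}
and for all $u_0$ and all locally absolutely continuous $F$ that vanish on $(-\infty,u_0]$ and satisfy $|F'(u)|\le1+|u|$,
\begin{align}\label{sum}
\Big|\sum_iF(z_i)-n\EE F(Z)\Big|\le C\big\{\sqrt{n\bPhi(u_0)\log n}+\log^2n\big\}.
\end{align}

(b) $\sum_i\exp(c\hat z_i^2)=O_P(n)$, $\ \sum_ie_i^4=O_P(n\bar\delta^4)$, and $\|z-\zeta\|+\|e\|=o_P(\sqrt n)$.

(c) There is a function $\omega$ of at most linear growth with $(\omega\phi)'=\{j_{m^*}-\bPhi(m^*)\}\phi$ and
\[
\big\|e-\delta\{\omega(\zeta)-\EE[\omega(Z)]1-\EE[Z\omega(Z)]\zeta\}\big\|=o_P(|\delta|\sqrt n)+O_P(1).
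\]
\end{lemma}

\begin{proof}
Shifting and rescaling the errors leaves $\hat z$ unchanged. So we may take their density to be $f_\delta(x)\propto\phi(x+\delta(x-m^*)_+)$, with distribution function $F_\delta$. Write $\epsilon_i=Q_\delta(\zeta_i)$, where $Q_\delta=F_\delta^{-1}\circ\Phi$.

We have $|\partial_\delta\log f_\delta(x)|\le C(1+x^2)$. Integrate $\partial_\delta f_\delta$ over the left tail if $x\le m^*$ and over the right tail otherwise. This gives $|\partial_\delta F_\delta(x)|\le C(1+|x|)f_\delta(x)$, so $|\partial_\delta Q_\delta|\le C(1+|Q_\delta|)$. By Gronwall's inequality, $Q_\delta(x)=x+\delta\omega_\delta(x)$ with $|\omega_\delta(x)|\le C(1+|x|)$. As $\delta\to0$, $\omega_\delta$ converges pointwise to $\omega=\omega_0=-\phi^{-1}\partial_\delta F_\delta|_{\delta=0}$, which satisfies the equation in (c).

Let $\xi=(I-H)\omega_\delta(\zeta)/\sqrt{1-\gamma}$ and $\kappa=\sqrt n/\|z+\delta\xi\|$. Then
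\[
\hat z=\kappa(z+\delta\xi),\qquad e=(\kappa-1)z+\kappa\delta\xi.
\]
The image under $H$ of a centered i.i.d.\ vector with bounded variance has squared norm $O_P(p)$. With dominated convergence, this shows that $\|z-\zeta\|$ and $\|\xi-\omega(\zeta)+\EE[\omega(Z)]1\|$ are $o_P(\sqrt n)$. Since $\|z\|^2=n+O_P(\sqrt n)$,
\[
\kappa=1-\delta\{\EE[Z\omega(Z)]+o_P(1)\}+O_P(n^{-1/2}).
\]
This proves (c). The rows of $I-H$ sum to zero and have norm at most one. So the $z_i$ and $\xi_i$ are uniformly sub-Gaussian, and (b) follows from Markov's inequality.

For (a), note that $\operatorname{Var}z_i=1+O(\sqrt{\log n/n})$ and $\operatorname{Cov}z\preceq I/(1-\gamma)$, so \eqref{BL} applies. Fix $0\le u\le2\sqrt{\log n}$. Let $Y=\#\{i:z_i>u\}$ and $\mu=\EE Y$. By \eqref{BL} and the inequality $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\EE e^{\theta(Y-\mu)}\le e^{2\theta^2\mu}\qquad(|\theta|\le1/2).
\]
Thus $|Y-\mu|\le C(\sqrt{\mu\log n}+\log n)$ except with probability $n^{-2}$. Moreover,
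\[
|\mu-n\bPhi(u)|\le C\sqrt{n\log n}\,u\phi(u)\le C\sqrt{n\bPhi(u)\log n}.
\]
Take a union bound over $u=0$ and those $u>0$ for which $n\bPhi(u)$ is an integer. Monotonicity gives \eqref{count} for all $u\ge0$, and symmetry gives it for $u<0$.

The difference in \eqref{sum} equals $\int_{u_0}^\infty F'(u)[\#\{i:z_i>u\}-n\bPhi(u)]\rd u$. With probability tending to one, $\max_i|z_i|\le2\sqrt{\log n}$, and then the term $\log n$ in \eqref{count} can be dropped for $|u|>2\sqrt{\log n}$. Integrating, with \eqref{mills} when $u_0\ge1$, proves \eqref{sum}.
\end{proof}

\subsection{Bounded Pivots}

\begin{lemma}\label{lem:bulk}
Fix $m_0\ge|m^*|$. There is a sequence $a_n\to0$ with $a_n\ge|\delta|$ such that the following hold for both $\ell$ and $\tilde\ell$, uniformly in $|m|\le m_0$.

(a) With probability tending to one, $\ell(a,m)<0$ whenever $|a|>a_n$.

(b) Uniformly in $|a|\le a_n$,
\[
\ell(a,m)=S_n-\frac n2\|ak_m-\delta k_{m^*}\|_\phi^2+o_P(1)\,n(a^2+\delta^2)+O_P(1)\,|a|\sqrt{n\log n}.
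\]
\end{lemma}

\begin{proof}
(a) Since $\tilde\ell\le\ell$, by a diagonal argument it suffices to treat $\ell$ on $|a|\ge a_0$ for each fixed $a_0>0$. With $\chi(x)=x+a(x-m)_+$,
\[
\Psi(s,v)=n\{N+\log(1+s)+\tfrac12\}-\tfrac12\|\chi((1+s)\hat z+v)\|^2.
\]
As $|\chi(x)|\ge|x|/K-C$, the inequality $\Psi\ge0$ forces $1/C\le1+s\le C$ and $\|v\|\le C\sqrt n$. On this range, replacing $\hat z$ by $\zeta$ changes $\Psi$ by $o_P(n)$.

The quantity $n^{-1/2}\|\chi((1+s)\zeta+v)\|$ is $Cn^{-1/2}$-Lipschitz in $\zeta$. When $\|\zeta\|\le2\sqrt n$, it is $C$-Lipschitz in $(a,m,s,v/\sqrt n)$, and so is its root mean square. These parameters have an $\eta$-net of size $(C/\eta)^{p+3}=e^{o(n)}$. Gaussian concentration and a union bound therefore give, uniformly,
\[
\Psi(s,v)=-\sum_i\mathrm{KL}(a,m,s,v_i)+o_P(n).
\]
Here $\mathrm{KL}(a,m,s,u)$ is the Kullback--Leibler divergence of $\phi$ from the density $x\mapsto(1+s)e^N\phi(\chi((1+s)x+u))$. It is continuous, positive for $a\ne0$, and tends to infinity uniformly as $|u|\to\infty$. So it is bounded away from zero on the range considered, which proves (a).

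(b) Since $|\psi'(x)|\le C|a|(1+|x|)$,
\[
\Psi(s,v)-\Psi(0,0)\le-\tfrac12\|w\|^2+C|a|(\sqrt n\|w\|+\|w\|^2).
\]
So the supremum can be restricted to $\|w\|\le C|a|\sqrt n$.

We have $j_m'(x)=2(x-m)_++m1_{x>m}$. Fix $\eta\in(0,1)$, and let $|m-m'|\le\eta$ and $\|x-\zeta\|^2\le\eta^3n$. The indicators $1_{x_i>m}$ and $1_{\zeta_i>m'}$ differ only if $|\zeta_i-m'|\le2\eta$ or $|x_i-\zeta_i|>\eta$. By the Glivenko--Cantelli theorem, with probability tending to one, all such $m,m',x$ satisfy
\begin{align}\label{equi}
\|j_m'(x)-j_{m'}'(\zeta)\|^2\le C\eta n.
\end{align}
Integrating along a segment shows that, uniformly for $x,x'$ within $o_P(\sqrt n)$ of $\zeta$,
\begin{align}\label{lin}
\sum_i\{\psi(x_i)-\psi(x_i')\}=a\langle j_m'(\zeta),x-x'\rangle+o_P(1)\,|a|\sqrt n\,\|x-x'\|.
\end{align}
By \eqref{equi}, the laws of large numbers used below are also uniform in $m$.

Put $b_1=\EE j_m'(Z)$ and $b_2=\EE[Zj_m'(Z)]$. Then
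\[
k_m(x)=j_m(x)-q-b_1x-\tfrac12b_2(x^2-1),\qquad \mathcal I(m)=\operatorname{Var}j_m(Z)-b_1^2-\tfrac12b_2^2.
\]
We have $\langle j_m'(\zeta),\hat z\rangle=nb_2+o_P(n)$ and $\|Hj_m'(\zeta)-b_11\|=o_P(\sqrt n)$. With \eqref{lin} and $R(s)=s^2+O(|s|^3)$, this yields
\[
\Psi(s,v)-\Psi(0,0)=-ns^2-\tfrac12\|v\|^2-a\{nsb_2+b_1\langle1,v\rangle\}+o_P(na^2).
\]
The main term is largest at $s=-ab_2/2$ and $v=-ab_11$, a choice that the stepwise fit also allows. Its maximum is $\frac12na^2(b_1^2+\frac12b_2^2)$.

It remains to evaluate $\Psi(0,0)$. By \eqref{moments} and \eqref{sum},
\[
nN-\sum_i\psi(z_i)=-\tfrac12na^2\operatorname{Var}j_m(Z)+O(n|a|^3)+O_P(|a|\sqrt{n\log n}).
\]
By \eqref{lin} and Lemma \ref{lem:res}(c),
\[
\sum_i\{\psi(z_i)-\psi(\hat z_i)\}=-na\delta\,\EE[\omega(Z)k_m'(Z)]+o_P(n|a\delta|)+O_P(|a|\sqrt n).
\]
Integration by parts gives $\EE[\omega(Z)k_m'(Z)]=-\langle k_m,k_{m^*}\rangle_\phi$. The three main terms add up to $na\delta\langle k_m,k_{m^*}\rangle_\phi-\frac12na^2\mathcal I(m)$, as claimed.
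\end{proof}

\subsection{Remote Pivots}

Let $\mathcal E$ be the event on which Lemma \ref{lem:res}(a) holds and the first two bounds of Lemma \ref{lem:res}(b) hold with a fixed constant. By enlarging that constant, $\liminf\mathbb P(\mathcal E)$ can be made as close to one as desired. The constants below may depend on it. On $\mathcal E$, for all $\JJ$ and $u\ge0$,
\begin{align}\label{good}
\begin{gathered}
\|\hat z_\JJ\|^2\le C\sqrt{n|\JJ|},\qquad \|e_\JJ\|^2\le C\bar\delta^2\sqrt{n|\JJ|},\\
\sum_i(1+\hat z_i^2)1_{\hat z_i>u}\le Cne^{-cu^2},\qquad \max_i|\hat z_i|\le C\sqrt{\log n}.
\end{gathered}
\end{align}
Write $\bar a=K-1$, $t=m^2-\lambda_K/\gamma$, and
\[
\Gamma(t)=\{1+(t-t_K)/2\}\,e^{-(t-t_K)/2}.
\]
The function $\Gamma$ increases strictly up to $\Gamma(t_K)=1$ and then decreases strictly.

\begin{lemma}\label{lem:tail}
For every $\eta>0$ there are $m_0$ and $C_\eta$ such that, on $\mathcal E$ and for large $n$, all $a$ and all $m\ge m_0$ satisfy
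\begin{align}\label{tail1}
\ell(a,m)\le B_n\Gamma(t)_+\,1_{a\ge\bar a-C_\eta\gamma}+\eta(B_n+S_n)+C_\eta\log^2n.
\end{align}
Moreover, $\tilde\ell(a,m)\le\eta S_n+C_\eta\log^2n$, and $\ell(a,m)$ obeys this smaller bound when $\gamma m^2\le1$.
\end{lemma}

\begin{proof}
For $0<h<1/2$, define the Moreau envelope $\psi^h(x)=\inf_{x'}\{\psi(x')+(x'-x)^2/(2h)\}$. Since $m>0$, the functions $\psi$ and $N$ have the sign of $a$. The case $a=0$ is trivial.

\medskip\noindent\textit{Step 1: few observations are involved.}
Consider any $(s,v)$ with $\Psi(s,v)\ge0$, and put $x=\hat z+w$. First let $a<0$. Then $-\psi(x_i)\le\frac12(1-K^{-2})x_i^21_{x_i>m}$. Choose $\theta\in(0,1)$ with $\varrho=(1-K^{-2})/(1-\theta)^2<1$. Suppose $x_i>m$. If $\hat z_i\le\theta x_i$, then $x_i\le w_i/(1-\theta)$. Otherwise $x_i<\hat z_i/\theta$ and $\hat z_i>\theta m$. Therefore
\begin{align}\label{apriori}
0\le\Psi(s,v)\le-\frac{1-\varrho}2\|w\|^2+\frac1{2\theta^2}\sum_i\hat z_i^21_{\hat z_i>\theta m}.
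\end{align}
For $a>0$ we always have $\ell\le nN\le2nq$. Together with \eqref{good}, these bounds show that $\ell\le1$ when $m>C_1\sqrt{\log n}$, for a suitable $C_1$. From now on let $m\le C_1\sqrt{\log n}$.

Define $\JJ=\{i:x_i>m\}$ if $a<0$, and $\JJ=\{i:z_i>m\}$ if $a>0$. In both cases,
\begin{align}\label{small}
|\JJ|\le Cne^{-cm^2},\qquad \psi(x_i)\ge0\ge\psi^h(z_i)\ \text{ for }i\notin\JJ.
\end{align}
For $a<0$, the size bound follows from \eqref{apriori}, \eqref{good} and $|\JJ|\le\#\{i:\hat z_i>m/2\}+4\|w\|^2/m^2$. For $a>0$, it follows from \eqref{count}.

\medskip\noindent\textit{Step 2: decoupling.}
The vector $w$ lies in the range of the projection $H+\hat z\hat z^T/n$. By Assumption $\mathcal D$, \eqref{good} and \eqref{small}, for $m_0$ large,
\[
\|w_\JJ\|^2\le(\gamma+m^{-6})\|w\|^2,\qquad m^6\|e_\JJ\|^2\le Cm^6e^{-cm^2}n\bar\delta^2\le\eta S_n+1.
\]
Set $h=\gamma+2m^{-6}$ and $\lambda=hm^2$. By the Cauchy--Schwarz inequality,
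\[
\frac{\|w_\JJ+e_\JJ\|^2}{h}\le\frac{\|w_\JJ\|^2}{\gamma+m^{-6}}+m^6\|e_\JJ\|^2\le\|w\|^2+\eta S_n+1.
\]
On $\JJ$ use $\psi(x_i)\ge\psi^h(z_i)-(w_i+e_i)^2/(2h)$, and off $\JJ$ use \eqref{small}. The terms in $\|w\|^2$ cancel in \eqref{Psi}, so
\begin{align}\label{decouple}
\ell(a,m)\le D_++\eta S_n+1,\qquad D=nN-\sum_i\psi^h(z_i).
\end{align}
For $\tilde\ell$, the projection is $(11^T+\hat z\hat z^T)/n$, and \eqref{decouple} holds with $h=2m^{-6}$. In either case $h$ is as small as we wish once $m_0$ and $n$ are large. Also $q\le h$, so $N\le aq/(1+a)+Ca^2hq$.

\medskip\noindent\textit{Step 3: the envelope for $a>0$.}
Let $b=a(2+a)$, so that $\psi(m+u)=amu+bu^2/2$ for $u\ge0$. Direct minimization gives
\begin{align}\label{env}
\psi^h(m+u)=\frac1{2h}\Big\{u_+^2-\frac{(u-ahm)_+^2}{1+bh}\Big\}.
\end{align}
Thus $0\le(\psi^h)'(x)\le Cax1_{x>m}$, and for $u>0$,
\[
(\psi-\psi^h)'(m+u)\le(am-u/h)_++bh(am+bu).
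\]
Integrating against $\bPhi(m+u)\le qe^{-mu}$ yields $\EE(\psi-\psi^h)(Z)\le q\{a-(1-e^{-a\lambda})/\lambda+Ca^2h\}$. Since $\EE\psi(Z)\ge aq$, \eqref{sum} gives
\begin{align}\label{pos}
D\le nq\{g(a,\lambda)+Ca^2h\}+Ca\sqrt{nq\log n}+C\log^2n.
\end{align}

At $\lambda=\lambda_K$, the integrand in \eqref{gdef} has the sign of the strictly convex function $\lambda_Ku-2\log(1+u)$, which is first negative and then positive. So $g(a,\lambda_K)<0$ on $(0,\bar a)$ and $\partial_ag(\bar a,\lambda_K)>0$. In addition, $g(a,\lambda_K)/a^2\to\lambda_K/2-1<0$ as $a\to0$, and $\partial_\lambda g\asymp a^2$ for $\lambda\le2$. Hence
\begin{align}\label{gbound}
g(a,\lambda)\le a^2\{-c(\bar a-a)-c(\lambda-\lambda_K)_-+C(\lambda-\lambda_K)_+\}\qquad(0<a\le\bar a,\ \lambda\le2).
\end{align}

\medskip\noindent\textit{Step 4: the envelope for $a<0$.}
Let $\alpha=-a$, $h'=h/(1-h)$ and $\lambda'=h'(m^2+1)$. Here $|b|\le\min(1,2\alpha)$. If $u+\Delta\ge0$, then $(u+\Delta)^2\le(u_++\Delta)^2$, and maximizing over $\Delta$ gives
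\[
-\psi(m+u+\Delta)-\frac{\Delta^2}{2h}\le\alpha mu+\frac{|b|}2u_+^2+\frac{h'}2(\alpha m+|b|u_+)^2.
\]
If $u+\Delta<0$, the left side is at most zero. It follows that $-\psi^h\le U$, where
\[
U(m+u)=-\psi(m+u)+\alpha m\{(u+\alpha h'm/2)_+-u_+\}+2h'\alpha^2j_m(m+u).
\]
By \eqref{moments} and \eqref{mills}, $\EE U(Z)\le q\{\alpha+\alpha(e^{\alpha\lambda'/2}-1)+2h'\alpha^2\}$. The function $U$ satisfies $|U'(x)|\le C\alpha|x|$ and vanishes below $u_0=m-h'm/2$, where $\bPhi(u_0)\le qe^{\lambda'/2}$. By \eqref{sum},
\begin{align}\label{neg}
D\le nq\Big\{-\frac{\alpha^2}{1-\alpha}+\alpha(e^{\alpha\lambda'/2}-1)+C\alpha^2h\Big\}+C\alpha\sqrt{nqe^{\lambda'/2}\log n}+C\log^2n.
\end{align}
If $\lambda'\le2$, convexity gives $e^{\alpha\lambda'/2}-1\le(\lambda'/2)\alpha/(1-\alpha)$. The expression in braces is then at most $-\alpha^2(1-\lambda'/2-Ch)$.

\medskip\noindent\textit{Step 5: away from the critical range.}
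Fix $\lambda_1\in(\lambda_K,2)$. If $\gamma m^2>\lambda_1$, then $\lambda'\le C\gamma m^2$ and
\[
nqe^{\lambda'/2}\le Cne^{-\lambda_1/(2\gamma)}=o(B_n).
\]
So \eqref{pos} and \eqref{neg} give $D\le o(B_n)+C\log^2n$.

If $\gamma m^2\le\lambda_1$, then $\lambda$ and $\lambda'$ stay below a constant smaller than $2$. For $a<0$, \eqref{neg} gives
\begin{align}\label{sub}
D\le-ca^2nq+C|a|\sqrt{nq\log n}+C\log^2n\le C\log^2n.
\end{align}
For $a>0$ and $\gamma m^2\le1$, we have $\lambda\le1+2m_0^{-4}<\lambda_K$, and \eqref{sub} follows from \eqref{pos} and \eqref{gbound}. For the stepwise criterion $\lambda=2m^{-4}$, so \eqref{sub} holds for all $a$ and $m$. This proves the last sentence of the lemma.

\medskip\noindent\textit{Step 6: the critical range.}
It remains to treat $a>0$ and $1<\gamma m^2\le\lambda_1$. In this range,
\[
h=\gamma+O(\gamma^3),\quad\lambda=\lambda_K+\gamma t+O(\gamma^2),\quad n\gamma q\asymp B_ne^{-t/2},\quad 1/\gamma<m^2\le C_1^2\log n.
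\]
For any $\eta'\in(0,1]$, the fluctuation term in \eqref{pos} therefore satisfies
\begin{align}\label{fluct}
Ca\sqrt{nq\log n}\le\eta'a^2n\gamma q+(C/\eta')\log^2n.
\end{align}
With $\eta'=1$, \eqref{pos} and \eqref{gbound} give
\[
D\le a^2n\gamma q\{-c(\bar a-a)/\gamma-ct_-+Ct_++C\}+C\log^2n.
\]
Choose $T$ large, depending on $\eta$. The first term is at most $\eta B_n$ if $t>T$. It is negative if $t<-T$, and also if $|t|\le T$ and $\bar a-a>T^2\gamma$.

On the remaining set, $|t|\le T$ and $0\le\bar a-a\le T^2\gamma$, we compute to the next order. By \eqref{env},
\[
\EE\psi^h(Z)=\frac{A(m)}{2h}\Big\{1-\frac{A(m+ahm)}{(1+bh)A(m)}\Big\}.
\]
The expansions $q=\phi(m)m^{-1}\{1-m^{-2}+O(m^{-4})\}$ and $A(u)=2\phi(u)u^{-3}\{1-6u^{-2}+O(u^{-4})\}$ give
\begin{align*}
\frac{A(m)}{2hq}&=\frac1\lambda\Big(1-\frac{5h}\lambda\Big)+O(h^2),\\
\frac{A(m+ahm)}{(1+bh)A(m)}&=e^{-a\lambda}\big\{1-h(a^2\lambda/2+5a+a^2)\big\}+O(h^2).
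\end{align*}
Consequently,
\[
\frac{N-\EE\psi^h(Z)}q=g(a,\lambda)+h\Big\{5\,\partial_\lambda g(a,\lambda)-\frac{a^2(\lambda+2)e^{-a\lambda}}{2\lambda}\Big\}+O(h^2).
\]
At $(\bar a,\lambda_K)$, the expression in braces equals $d_K(2-t_K)$. A Taylor expansion shows that the right side is
\[
\gamma d_K(t-t_K+2)-(\bar a-a)\,\partial_ag(\bar a,\lambda_K)+O(\gamma^2).
\]
Also $q\sim\{\gamma/(2\pi\lambda_K)\}^{1/2}e^{-\lambda_K/(2\gamma)-t/2}$. Hence, uniformly on this set,
\begin{align}\label{peak}
n\{N-\EE\psi^h(Z)\}\le B_n\{\Gamma(t)+o(1)\},\quad\text{with equality if }a=\bar a.
\end{align}
This calculation is equally valid for $h=\gamma$. Now \eqref{tail1} follows from \eqref{decouple}, \eqref{sum}, \eqref{peak} and \eqref{fluct}, with $\eta'$ small in terms of $\eta$ and $T$.
\end{proof}

\subsection{Construction of the Spurious Fit}

\begin{lemma}\label{lem:lower}
Suppose that $S_n\le B_n$ and $B_n/\log^2n\to\infty$. Let $m=(\lambda_K/\gamma+t_K)^{1/2}$. On $\mathcal E$, we have $\ell(\bar a,m)\ge\{1-o(1)\}B_n$.
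\end{lemma}

\begin{proof}
Here $\gamma\asymp m^{-2}$ and $nq\asymp B_n/\gamma$. So $nq/\log^2n\to\infty$, $1/\gamma\le C\log n$ and $n\bar\delta^2\le Cnq$. Let $d_i=-\gamma(\psi^\gamma)'(z_i)$ be the move that attains the envelope:
\[
\psi(z_i+d_i)+d_i^2/(2\gamma)=\psi^\gamma(z_i),\qquad 0\le-d_i\le C\gamma z_i1_{z_i>m}.
\]
By \eqref{count} and \eqref{sum},
\[
\#\{i:z_i>m-1/m\}\le Cnq,\qquad\sum_i(z_i^2-m^2)1_{z_i>m}\le Cnq.
\]
In particular, $\|d/\gamma\|^2\le Cm^2nq$.

Choose $s=0$ and $v=Hd/\gamma$. Then $\hat z+v=z+d+r$, where $r=e+(H-\gamma I)d/\gamma$ satisfies $\|r\|^2\le Cm^2nq$. The set
\[
\JJ=\{i:z_i>m-1/m\}\cup\{i:|r_i|>1/m\}
\]
contains the support of $d$, and $|\JJ|\le Cm^4nq\le n\sqrt q$. Assumption $\mathcal D$ and \eqref{good} give
\[
\|r_\JJ\|\le Cq^cm\sqrt{nq},\qquad \|v\|^2-\|d\|^2/\gamma=d^T(H-\gamma I)d/\gamma^2\le Cq^cm^2nq.
\]
Off $\JJ$, both $\psi(\hat z_i+v_i)$ and $\psi(z_i+d_i)$ vanish. On $\JJ$, they differ by at most $C\{\max(z_i,m)+|r_i|\}|r_i|$. By the Cauchy--Schwarz inequality, these differences sum to at most $Cq^cm^4nq$. Since $q^cm^6\to0$, both errors are $o(\gamma nq)=o(B_n)$. Therefore
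\[
\ell(\bar a,m)\ge\Psi(0,v)\ge nN-\sum_i\psi^\gamma(z_i)-o(B_n).
\]
By \eqref{sum}, replacing the sum by $n\EE\psi^\gamma(Z)$ costs $O(\sqrt{B_n}\log n+\log^2n)=o(B_n)$. The equality in \eqref{peak} completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:repair}}\label{app:main}

Replacing $y$ by $-y$ maps $(\sigma,\nu,m)$ to $(\nu,\sigma,-m)$. It preserves the assumptions and the order of $n\delta^2$. So Lemma \ref{lem:tail} also covers $m\le-m_0$, with $1+a$ replaced by its reciprocal.

Fix $\eta>0$ and take $m_0\ge|m^*|$ from that lemma. For $|m|\le m_0$, put $\Delta=\sqrt n\|ak_m-\delta k_{m^*}\|_\phi$. Since $\mathcal I$ is continuous and positive, $\sqrt n|a|\le C(\Delta+\sqrt{S_n})$. By Lemma \ref{lem:bulk}, uniformly over such $(a,m)$ with $\ell(a,m)\ge0$,
\begin{align}\label{bulkmax}
\ell(a,m)\le S_n-\Delta^2/4+o_P(S_n)+O_P(\sqrt{S_n\log n}+\log n).
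\end{align}
Combining this with \eqref{tail1} gives $\Lambda_n=O_P(\log^2n)$ when $M_n=O(\log^2n)$.

Now let $M_n/\log^2n\to\infty$. As $\eta$ is arbitrary, the same bounds give $\Lambda_n\le\{1+o_P(1)\}M_n$. For the reverse inequality, use Lemma \ref{lem:bulk}(b) at $(\delta,m^*)$ when $S_n\ge B_n$, and Lemma \ref{lem:lower} otherwise. Hence $\ell(\hat a,\hat m)=\{1+o_P(1)\}M_n$.

In case (i), \eqref{tail1} with small $\eta$ excludes $|\hat m|>m_0$. Then \eqref{bulkmax} gives $\|(\hat a/\delta)k_{\hat m}-k_{m^*}\|_\phi\to0$ in probability. The function $k_m$ fails to be smooth exactly at $m$, so $uk_m=k_{m^*}$ only if $(u,m)=(1,m^*)$. Continuity and compactness give the conclusion.

In case (ii), \eqref{bulkmax} excludes $|\hat m|\le m_0$. After a reflection if necessary, \eqref{tail1} gives $\Gamma(\hat m^2-\lambda_K/\gamma)\ge1-3\eta$ and $\hat a\ge\bar a-C_\eta\gamma$, with probability as close to one as desired. Since $\eta$ is arbitrary, Theorem \ref{th:main} follows.

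For Theorem \ref{th:repair}, repeat the argument for case (i), and for the bound $O_P(\log^2n)$, using the last sentence of Lemma \ref{lem:tail} in place of \eqref{tail1}. \qed

\subsection{Proof of Theorem \ref{th:other}}

We may assume that the errors have density $\phi$. Expectations of functions are now taken under $\phi$. Put $J=\EE\rho''=\EE\rho'^2$.

\medskip\noindent\textit{Step 1: a matrix bound.}
If $D$ is diagonal with bounded, centered i.i.d.\ entries, then
\begin{align}\label{HDH}
\|HDH\|=o_P(1).
\end{align}
To see this, fix a unit vector $v\in V$, and let $\JJ$ index its $k=\lceil\sqrt{np}\rceil$ largest entries in magnitude. Then $\|v_\JJ\|^2\le\|H_{\JJ\JJ}\|=o(1)$ and $\sum_{i\notin\JJ}v_i^4\le1/k$. By Hoeffding's inequality, $|\sum_{i\notin\JJ}D_{ii}v_i^2|>\eta$ has probability at most $2e^{-c\eta^2k}$. As $k/p\to\infty$, a union bound over a $1/4$-net of size $9^p$ proves \eqref{HDH}.

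\medskip\noindent\textit{Step 2: the fit with equal scales.}
Its standardized residuals are $\hat x=(1+\hat s)\epsilon+\hat v$, where $(\hat s,\hat v)$ minimizes
\[
\sum_i\rho((1+s)\epsilon_i+v_i)-n\log(1+s)\qquad(s>-1,\ v\in V).
\]
With probability tending to one, $\|(I-H)\epsilon\|^2\ge cn$ and $\|\epsilon\|^2\le Cn$. The criterion is then strongly convex in $(\sqrt n\,s,v)$, with a constant independent of $n$.

Let $v^0=-H\rho'(\epsilon)/J$. Moment calculations give
\[
\|v^0\|^2=p/J+O_P(\sqrt p),\qquad\langle1,v^0\rangle=O_P(\sqrt n),\qquad\EE\sum_i(v_i^0)^4\le C\sum_iH_{ii}^2=o(p).
\]
Thus $\rho'(\epsilon_i+v_i^0)$ equals $\rho'(\epsilon_i)+\rho''(\epsilon_i)v_i^0$, up to a vector of norm $o_P(\sqrt p)$. By \eqref{HDH}, the gradient in $v$ at $(0,v^0)$ has norm $o_P(\sqrt p)$. The derivative in $s$ is
\[
\sum_i\{\epsilon_i\rho'(\epsilon_i)-1\}+\sum_i\epsilon_i\rho''(\epsilon_i)v_i^0+o_P(\sqrt{np}).
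\]
The first sum is $O_P(\sqrt n)$. Centering $\epsilon_i\rho''(\epsilon_i)$ and projecting onto $V$ shows that the second is $O_P(\sqrt n+p)$. So the derivative is $o_P(\sqrt{np})$, and strong convexity gives
\begin{align}\label{nullfit}
\sqrt n|\hat s|+\|\hat v-v^0\|=o_P(\sqrt p).
\end{align}

\medskip\noindent\textit{Step 3: a distortion that location and scale cannot absorb.}
There is a smooth, compactly supported $W$ such that $F=\rho'W$ satisfies
\[
\EE F'=0,\qquad\EE[\epsilon_1F'(\epsilon_1)]=0,\qquad\EE F''\ne0.
\]
Otherwise the third linear functional of $W$ would be a combination of the first two. Since $\rho'$ has only one zero, integration by parts would give $\phi''=c_1\phi'+c_2(x\phi)'$. Then $\phi'=(c_1+c_2x)\phi$, and $\phi$ would be normal.

Put $w=\hat x-\epsilon$ and expand $\sum_iF(\epsilon_i+w_i)$ to second order. The term of order zero is $n\EE F+O_P(\sqrt n)$, and $\sqrt n=o(p)$. We have $\|HF'(\epsilon)\|=O_P(\sqrt p)$ and $\langle F'(\epsilon),\epsilon\rangle=O_P(\sqrt n)$. By \eqref{nullfit}, the linear term is therefore
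\[
-J^{-1}F'(\epsilon)^TH\rho'(\epsilon)+o_P(p)=-(p/J)\,\EE F''+o_P(p).
\]
Here we used $\EE[F'\rho']=\EE F''$ and the fact that the bilinear form has variance $O(p)$. By \eqref{HDH} and \eqref{nullfit}, the quadratic term is $\{p/(2J)\}\EE F''+o_P(p)$. The remainder is at most
\[
C\sum_iw_i^2\min(1,|w_i|)\le C\sum_i|v_i^0|^3+C\|w-v^0\|^2=o_P(p).
\]
Hence
\begin{align}\label{bias}
\sum_iF(\hat x_i)-n\EE F=-\frac p{2J}\EE F''+o_P(p).
\end{align}

\medskip\noindent\textit{Step 4: some pivot detects the distortion.}
Let $L(m)=\sum_i\{\rho'(\hat x_i)(\hat x_i-m)_+-\bPhi(m)\}$. We have $\EE[\rho'(\epsilon_1)(\epsilon_1-m)_+]=\bPhi(m)$ and $W(x)=\int(x-m)_+W''(m)\rd m$. So the left side of \eqref{bias} equals $\int L(m)W''(m)\rd m$. With probability tending to one, some $m$ in the support of $W$ thus has $|L(m)|\ge cp$. Keeping the standardized residuals equal to $\hat x$,
\[
\ell(a,m)\ge nN-\sum_i\big\{\rho(\hat x_i+a(\hat x_i-m)_+)-\rho(\hat x_i)\big\}\ge-aL(m)-Cna^2.
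\]
Taking $a=-c'\operatorname{sign}\{L(m)\}\,p/n$, with a small constant $c'>0$, completes the proof. \qed

\subsection{Gaussian Designs}

\begin{lemma}\label{lem:design}
Let $X$ consist of an intercept and $p-1$ predictors whose rows are i.i.d.\ Gaussian with nonsingular covariance, where $p<n$. With probability tending to one, Assumption $\mathcal D$ holds with $c_0=1/3$ and an absolute constant $C_0$.
\end{lemma}

\begin{proof}
The matrix $H-11^T/n$ projects onto a uniformly random $(p-1)$-dimensional subspace of $1^\perp$. If the unit vector $x$ has at most $k$ nonzero entries, then $|\EE x^THx-\gamma|\le2k/n$. Concentration on the sphere gives $\mathbb P(|x^THx-\EE x^THx|>u)\le2e^{-cnu^2}$. Apply this to $1/4$-nets on all supports of size $k$, which have at most $(9en/k)^k$ points in total. We obtain
\[
\max_{|\JJ|=k}\|H_{\JJ\JJ}-\gamma I\|\le C\sqrt{(k/n)\log(en/k)},
\]
except with probability $2(en/k)^{-k}$. These probabilities sum over $k$ to $o(1)$. The case $k=1$ is the first part of Assumption $\mathcal D$, and the bound is at most $C(k/n)^{1/3}$ for every $k$.
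\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Azzalini(1985)]{azz85} Azzalini, A. (1985). A class of distributions which includes the normal ones. \textit{Scandinavian Journal of Statistics}, 12:171--178.
\bibitem[Azzalini and Arellano-Valle(2013)]{aa13} Azzalini, A. and Arellano-Valle, R.~B. (2013). Maximum penalized likelihood estimation for skew-normal and skew-$t$ distributions. \textit{Journal of Statistical Planning and Inference}, 143:419--433.
\bibitem[Bickel et~al.(2018)]{bkn18} Bickel, P.~J., Kur, G., and Nadler, B. (2018). Projection pursuit in high dimensions. \textit{Proceedings of the National Academy of Sciences}, 115:9151--9156.
\bibitem[Cand\`es and Sur(2020)]{cs20} Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \textit{Annals of Statistics}, 48:27--42.
\bibitem[Cand\`es and Tao(2005)]{ct05} Cand\`es, E.~J. and Tao, T. (2005). Decoding by linear programming. \textit{IEEE Transactions on Information Theory}, 51:4203--4215.
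\bibitem[Chen et~al.(2015)]{cdp15} Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \textit{Advances in Mathematics}, 280:643--689.
\bibitem[Davies(1977)]{dav77} Davies, R.~B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \textit{Biometrika}, 64:247--254.
\bibitem[El~Karoui et~al.(2013)]{elk13} El~Karoui, N., Bean, D., Bickel, P.~J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. \textit{Proceedings of the National Academy of Sciences}, 110:14557--14562.
\bibitem[Fern\'andez and Steel(1998)]{fs98} Fern\'andez, C. and Steel, M.~F.~J. (1998). On Bayesian modeling of fat tails and skewness. \textit{Journal of the American Statistical Association}, 93:359--371.
\bibitem[Mammen(1996)]{mam96} Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \textit{Annals of Statistics}, 24:307--335.
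\bibitem[Montanari and Zhou(2022)]{mz22} Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.
\bibitem[Mudholkar and Hutson(2000)]{mh00} Mudholkar, G.~S. and Hutson, A.~D. (2000). The epsilon-skew-normal distribution for analyzing near-normal data. \textit{Journal of Statistical Planning and Inference}, 83:291--309.
\bibitem[Neyman and Scott(1948)]{ns48} Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. \textit{Econometrica}, 16:1--32.
\bibitem[Portnoy(1986)]{por86} Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. \textit{Annals of Statistics}, 14:1152--1170.
\bibitem[She et~al.(2024)]{she24} She, Y., Wu, X., Tao, L., and Sinha, D. (2024). Skewed pivot-blend modeling with applications to semicontinuous outcomes. arXiv:2401.04603.
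\bibitem[Thrampoulidis et~al.(2018)]{tah18} Thrampoulidis, C., Abbasi, E., and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \textit{IEEE Transactions on Information Theory}, 64:5592--5628.
\end{thebibliography}

\end{document}
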